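# Spatially Adaptive Estimation under Lipschitz Difference Inequalities, and a Trichotomy for Bounded Zoom-Stable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real signal is observed at $n$ equidistant points in white Gaussian noise of known level $\sigma$. Goldenshluger and Nemirovski showed that solutions of unknown linear differential equations can replace polynomials in spatially adaptive estimation. We extend their pointwise bound to every known Lipschitz difference relation, linear or not, imposed at all step sizes. Conversely, a translation- and dilation-invariant family can replace polynomials in this way only if it satisfies such a relation.

We also classify the uniformly bounded classes that are stable under zooming. Such a class is consistently estimable at a fixed noise level if and only if it is uniformly approximable by nilsequences. It is then estimable whenever $\sigma^2=o(n/\ln n)$.

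The proofs rest on a new entropy bound, which we derive from the inverse theorem for the Gowers norms. The constants are not explicit, and we make no claim of computational efficiency.

## 1 Introduction

This paper asks how far beyond smoothness spatially adaptive estimation can go. We work in the following setting:

*a real function $f$ is observed through*
$$y_t=f(t/n)+\sigma\xi_t,\qquad t=1,\dots,n,\tag{1}$$
*where the $\xi_t$ are independent standard Gaussian variables and $\sigma$ is known; the values $f_t=f(t/n)$ are to be recovered.*

Classical estimates work where $f$ is close to a polynomial. Goldenshluger and Nemirovski [9], building on [18], found that closeness to a solution of some linear differential equation of bounded order is enough. The coefficients of the equation are constant but unknown. Thus $g(x)\sin(\lambda x+b)$, with $g$ smooth, is recovered at a rate that does not depend on $\lambda$.

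Later work extended this to signals reproduced by a linear time-invariant filter of small norm [13, 12], and obtained nearly optimal dependence on the order [21]. All these results use linear structure. They leave open whether linearity matters, and which other families of oscillations behave like the sine. We answer both questions.

By a *law* with parameters $k\ge1$ and $\Lambda\ge1$ we mean any function $\Phi:\mathbf R^{2k}\to\mathbf R$ with $|\Phi(u)-\Phi(v)|\le\Lambda\max_j|u_j-v_j|$. The residual of $f$ at the point $x$ and the step $h>0$ is
$$\Delta_\Phi f(x,h)=f(x)-\Phi\big(f(x-kh),\dots,f(x-h),f(x+h),\dots,f(x+kh)\big).\tag{2}$$
Our results are as follows.

- **Every law admits a spatially adaptive estimate** (Theorem 2). Given $\Phi$, there is an estimate whose error at each point is, with high probability, at most
$$C(k,\Lambda)\,\min_I\Big\{\text{largest residual inside }I+\sigma\sqrt{\ln n/|I|}\Big\}.$$
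Here $I$ runs over the windows of grid points centered at that point. The signal is arbitrary and need not be bounded. All linear equations of a given order with constant coefficients are captured by one nonlinear law, so the unknown operator of [9] is a special case.

- **A law is also necessary** (Theorem 3). Let a family of functions be invariant under translations and dilations. Suppose that on one fixed window, and at every noise level, it allows a fixed improvement over the raw observation. Then it satisfies a law exactly, and the full bound above follows.

- **Bounded zoom-stable classes are of three types** (Theorem 4). A class is zoom-stable if it is preserved by restricting to a subinterval and rescaling. The first type is consistently estimable by linear methods whenever $\sigma^2=o(n)$. The second is estimable when $\sigma^2=o(n/\ln n)$, but not when $\sigma^2\ge n/\ln n$, and not by linear methods. The third is not estimable at any fixed noise level. For $1\ll\sigma^2\ll n/\ln n$, the minimax risk of every such class converges to its squared distance from the nilsequences.

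Some comments are in order.

1) A law comes with no parametrization of its solutions. We also do not assume that approximate solutions are close to exact ones. The main task is therefore to count approximate solutions. Theorem 1 does this in general: a set of bounded sequences with small entropy on each short arithmetic progression has covering numbers polynomial in $n$.

2) The nearest precedent for Theorem 1 is the bound of Bhattacharyya and Gopi [2] on the size of affine-invariant locally correctable codes, which also uses the Gowers norms. Their argument needs invariance. We must count a small neighborhood of an arbitrary signal, where no invariance is available. The new step is to draw finitely many members of the set at random and use them as side information for a fixed predictor.

3) An ergodic relative of Theorem 4 is Frantzikinakis's description of strongly stationary processes through Bernoulli systems and nilsystems [7]. Algorithms for extracting higher-order Fourier structure are developed in [5]. We know of no earlier result showing that such structure is necessary for minimax estimation.

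Section 2 constructs the estimate. Section 3 treats classes of functions and contains the converse results. Section 4 has concluding remarks, and the longer proofs are in the Appendix.

## 2 The estimate

### 2.1 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $I(t,T)=\{t-T,\dots,t+T\}$. For vectors indexed by a finite set $I$, put $\langle u,v\rangle=|I|^{-1}\sum_tu_tv_t$ and $\|u\|^2=\langle u,u\rangle$. Distances, diameters and nets refer to this normalized norm unless stated otherwise. The Euclidean and maximum norms are $|\cdot|_2$ and $|\cdot|_\infty$. The map $\operatorname{clip}$ sends a real number to the nearest point of $[-1,1]$.

For an interval of integers $I$ and a sequence $u$ defined on $I$, set
$$\omega(u;I)=\max\{|\Delta_\Phi u(s,h)|:\ s,h\text{ integers},\ h\ge1,\ s\pm kh\in I\}.$$
An empty maximum is $0$.

A *$K$-progression* in $[n]$ is a tuple $P=(x+h,\dots,x+Kh)$ with integers $x\ge0$, $h\ge1$ and $x+Kh\le n$. The restriction $u|_P$ is a vector in $\mathbf R^K$.

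We use the following standard property of least squares.

**Lemma 1** *Let $y=f+\sigma\xi\in\mathbf R^I$, and let $\hat u$ be a nearest point to $y$ in a fixed finite set $\mathcal E$. Then for $s>0$,*
$$\mathbf P\{\|\hat u-f\|>\operatorname{dist}(f,\mathcal E)+2s\}\le|\mathcal E|\exp\{-s^2|I|/(2\sigma^2)\}.$$

**Proof.** Let $u^0\in\mathcal E$ be nearest to $f$. If $u$ is at least as close to $y$ as $u^0$ is, then
$$2\sigma\,\xi\cdot(u-u^0)\ge|u-f|_2^2-|u^0-f|_2^2\ge|u-u^0|_2\,\big(|u-f|_2-|u^0-f|_2\big).$$
Apply the Gaussian tail bound and sum over those $u$ with $\|u-f\|>\|u^0-f\|+2s$. ∎

The construction depends on the following local-to-global bound.

**Theorem 1** *Let $K,Q$ be positive integers and $\epsilon\in(0,1]$. There is $C=C(K,Q,\epsilon)$ with the following property. Let $n\ge2$ and $\mathcal G\subset[-1,1]^n$. Suppose that for every $K$-progression $P$ in $[n]$, the set $\mathcal G|_P$ is a union of at most $Q$ sets of diameter at most $\epsilon$. Then every subset of $\mathcal G$ whose pairwise distances exceed*
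$$\delta=8\Big(\epsilon^2+\frac{\ln(5Q/\epsilon^2)}K\Big)^{1/2}\tag{3}$$
*has at most $n^C$ elements.*

The covering may depend on $P$ in any way. For laws, the theorem has this consequence.

**Lemma 2** *Let $\eta=1/(18k\Lambda)$ and $c=\eta/40$. There is $C_1=C_1(k,\Lambda)$ such that the following holds. For every interval $I$ with $|I|\ge2$, every $p\in\mathbf R^I$ and every $\epsilon>0$, the set*
$$\mathcal G(I,p,\epsilon)=\{u\in\mathbf R^I:\ |u-p|_\infty\le2\epsilon,\ \ \omega(u;I)\le c\epsilon\}$$
*contains an $\eta\epsilon$-net of itself with at most $|I|^{C_1}$ elements.*

### 2.2 The adaptive estimate

Fix $\alpha\in(0,1)$. With a constant $A=A(k,\Lambda)$ to be chosen in the proof, put
$$\ell=\ln(n/\alpha),\qquad\epsilon_m=\sigma\sqrt{A\ell/2^m}.$$

#### 2.2.1 Independent copies

As in [19], we use artificial noise to split the data. We form independent samples
$$y^{(i)}=f+\sigma_i\xi^{(i)},\qquad\sigma_i^2=2^{i+1}\sigma^2,\qquad0\le i\le\log_2n.$$
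To do so, add to each vector $(y_t,\dots,y_t)$ an independent centered Gaussian vector with covariance $\operatorname{diag}(\sigma_i^2)-\sigma^2\mathbf 1\mathbf 1^\top$. This matrix is positive semidefinite because $\sum_i\sigma_i^{-2}\le\sigma^{-2}$.

#### 2.2.2 Estimates with a prescribed accuracy

Fix $m$ with $2^m\le n$. We define $\hat f^{m,i}$ for $i=m,m-1,\dots,0$, halving the tolerance at each stage. Refinement through local nets is a familiar device [3, 20]; here the window also doubles each time.

At stage $i$ put $T=2^{m-i}$ and $\epsilon=2^i\epsilon_m$, so that
$$\epsilon^2T/\sigma_i^2=A\ell/2.\tag{4}$$
For every $t$ with $I(t,2T-2)\subset[n]$, proceed as follows.

- If $T\le k$, let $\hat f^{m,i}_t$ be $y^{(i)}_t$ rounded to a nearest multiple of $\epsilon$.
- If $T>k$, let $p$ be the restriction of $\hat f^{m,i+1}$ to $I=I(t,T)$. Take the net of $\mathcal G(I,p,\epsilon)$ given by Lemma 2, and let $\hat u$ be its element nearest to $y^{(i)}|_I$. Put $\hat f^{m,i}_t=\hat u_t$. If the set is empty, put $\hat f^{m,i}_t=0$.

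Only countably many vectors $p$ can occur. We fix a net for each of them in advance, which makes the estimates measurable.

#### 2.2.3 Choice of the window

We use Lepskii's rule [16] in the form given in [9]. Call $m\ge0$ *admissible* for $t$ if $I(t,2^{m+1}-2)\subset[n]$. Let $\hat m$ be the largest admissible $m$ for which the intervals
$$[\hat f^{j,0}_t-\epsilon_j,\ \hat f^{j,0}_t+\epsilon_j],\qquad0\le j\le m,$$
have a nonempty intersection. The final estimate is $\hat f_t=\hat f_t^{\hat m,0}$.

### 2.3 Main result on sequences

**Theorem 2** *Let $\Phi$ be a law with parameters $k,\Lambda$, and let $n\ge2$. For every $f\in\mathbf R^n$, with probability at least $1-\alpha$, the estimate built from $\Phi$ satisfies*
$$|\hat f_t-f_t|\le C\Big(\omega(f;I(t,T))+\sigma\sqrt{\frac{\ln(n/\alpha)}{T+1}}\Big)\tag{5}$$
*simultaneously for all $t$ and all $T\ge0$ with $I(t,T)\subset[n]$. The constant $C$ depends only on $k$ and $\Lambda$.*

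## 3 Nonparametric regression

### 3.1 Families that can replace polynomials

Call a nonempty family $\mathcal K$ of functions $\mathbf R\to\mathbf R$ *invariant* if $g\in\mathcal K$ implies $g(a+b\,\cdot)\in\mathcal K$ for all $a\in\mathbf R$ and $b>0$.

**Theorem 3** *For an invariant family $\mathcal K$ the following are equivalent.*

(a) *There is $k$ such that for every $\sigma>0$, some estimate based on $g(j)+\sigma\xi_j$, $|j|\le k$, satisfies $\mathbf P\{|\hat g-g(0)|<\sigma/2\}\ge4/5$ for all $g\in\mathcal K$.*

(b) *There is a law $\Phi$ with $\Delta_\Phi g(x,h)=0$ for all $g\in\mathcal K$, $x\in\mathbf R$ and $h>0$.*

(c) *There is $C$ such that for all $n\ge2$, $\sigma$ and $\alpha$, some estimate satisfies the conclusion of Theorem 2 with $\omega(f;I)$ replaced by $\inf_{g\in\mathcal K}\max_{s\in I}|f_s-g(s/n)|$.*

**Proof.** We first note that (b) holds as soon as there are $k,\Lambda$ with
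$$|g(0)-g'(0)|\le\Lambda\max_{0<|j|\le k}|g(j)-g'(j)|\qquad\text{for all }g,g'\in\mathcal K.\tag{6}$$
Indeed, (6) makes $g(0)$ a Lipschitz function of the other $2k$ values. McShane's formula extends this function to $\mathbf R^{2k}$ with the same constant. Invariance then gives the identity for all $x$ and $h$.

Assume (a). Suppose that some $g,g'\in\mathcal K$ have $D=|g(0)-g'(0)|>0$ and $\sum_{0<|j|\le k}(g(j)-g'(j))^2\le D^2$. Take $\sigma=D$. The estimate yields a test between $g$ and $g'$ whose error probabilities sum to at most $2/5$. But the two Gaussian means are at Euclidean distance at most $\sqrt2\sigma$, so this sum is at least $2\mathbf P\{\xi_0\ge1/\sqrt2\}>0.47$. This contradiction proves (6) with $\Lambda=\sqrt{2k}$.

Under (b) we have $\omega(f;I)\le(1+\Lambda)\max_{s\in I}|f_s-g(s/n)|$ for each $g\in\mathcal K$. So Theorem 2 gives (c).

Finally, (c) gives (a) on taking $\alpha=1/5$, $n=2k+1$, $t=k+1$ and $T=k$, with $k$ large. ∎

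**Example 1** [Unknown linear equation] Let $\mathcal K_m$ consist of the real solutions of all homogeneous linear differential equations of order at most $m$ with constant coefficients. On the integers, a difference of two members satisfies a nontrivial linear recurrence of order at most $2m$. Solving for the term with the largest coefficient gives (6) with $k=\Lambda=2m$. Thus one law $\Phi_m$ serves all these equations.

**Example 2** [Analytic waveforms] Fix a real-analytic $1$-periodic function $F$ and integers $r,l$. Let $\mathcal K$ consist of the sums $\sum_{i\le r}p_i(x)F(\lambda_ix+b_i)$, where the $p_i$ are polynomials of degree less than $l$ and $\lambda_i,b_i$ are arbitrary reals. In general these functions satisfy no linear equation with constant coefficients.

At an integer $t$, a difference of two members equals $a\cdot G_t(z)$. Here $a$ lists the polynomial coefficients, $z=(\lambda,b)$ lies in a torus, and the vector function $G_t$ is real-analytic. The ring of real-analytic functions on a torus is Noetherian [8]. Hence for some $k$, the function $G_{-k}$ is a combination of $G_0,\dots,G_{-k+1}$ with analytic, and so bounded, coefficients. After a translation this gives (6).

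Theorem 2 applies equally to laws whose solutions have no known description, such as compositions of linear forms, maxima and medians.

### 3.2 Functions satisfying difference inequalities

Let $\beta\ge1$ and $1<p\le\infty$. Consider functions $f$ on $[0,1]$ for which some $\rho\ge0$ with $\|\rho\|_{L_p}\le L$ satisfies
$$|\Delta_\Phi f(x,h)|\le h^{\beta-1}\int_{x-kh}^{x+kh}\rho\qquad\text{whenever }[x-kh,x+kh]\subset[0,1].\tag{7}$$

**Corollary 1** *Assume (7), and put $\zeta=\sigma^2\ln(n/\alpha)/n$. With probability at least $1-\alpha$, for all $q\in[1,\infty]$ and $d\in(0,1/2)$,*
$$\Big(\frac1n\sum_{t/n\in[d,1-d]}|\hat f_t-f_t|^q\Big)^{1/q}\le C\big(L^{1-2\theta}\zeta^\theta+\sqrt{\zeta/d}\,\big),\qquad\theta=\min\Big\{\frac\beta{2\beta+1},\frac{\beta-1/p+1/q}{2\beta+1-2/p}\Big\}.$$
*Here $C=C(k,\Lambda,\beta,p)$. The estimate does not depend on $\beta,p,L,q$ or $d$.*

These are the exponents obtained in [9]. To recover that setting, let $f=\operatorname{Re}\sum_{j\le r}f^j$, where $q^j(d/dx)f^j=g_j$ and each $q^j$ is monic of degree $l$.

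On an interval $J$, the equation $u'-\lambda u=g$ has a solution bounded by $\int_J|g|$. One integrates from the left end if $\operatorname{Re}\lambda\le0$, and from the right end otherwise. Applying this $l$ times shows that on $J$ the function $f$ is uniformly within $|J|^{l-1}\int_J\sum_j|g_j|$ of $\mathcal K_{2rl}$. So (7) holds with $\Phi=\Phi_{2rl}$, $\beta=l$ and $\rho=C\sum_j|g_j|$.

The frequency-hopping signals in the lower bound of [9, Proposition 1] also satisfy (7), with $r=4$ and $\rho$ constant. For short steps this follows from the argument just given, and for long steps from their small amplitude. Hence the logarithm in Corollary 1 cannot be removed in general.

### 3.3 Zoom-stable classes

Let $\mathcal F$ be a nonempty class of functions $[0,1]\to[-1,1]$. It is *zoom-stable* if $f\in\mathcal F$ implies $f(a+b\,\cdot)\in\mathcal F$ whenever $0\le a<a+b\le1$. Write $\mathcal F_n=\{(f(t/n))_{t\in[n]}:f\in\mathcal F\}$. Then
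$$u\in\mathcal F_N,\ P\text{ an }n\text{-progression in }[N]\quad\Longrightarrow\quad u|_P\in\mathcal F_n.\tag{8}$$
The minimax risk is
$$\mathcal R(n,\sigma)=\inf_{\hat f}\sup_{f\in\mathcal F_n}\mathbf E\|\hat f-f\|^2.$$
We write $\mathcal R_{\rm lin}(n,\sigma)$ when the infimum is restricted to linear estimates. Two scales of approximating sets govern these risks.

*Piecewise periodic sequences.* Partition $[n]$ according to the block number $\lceil M!\,t/n\rceil$ and the residue of $t$ modulo $M!$. Let $\mathcal S_M(n)$ be the space of sequences that are constant on the cells.

*Nilsequences.* A nilmanifold is a compact quotient $G/\Gamma$ of a connected, simply connected nilpotent Lie group by a discrete subgroup. There are countably many up to isomorphism. Enumerate them, and fix a Riemannian metric on each. Let $\mathcal N_M(n)$ consist of the sequences $(F(g^tz))_{t\in[n]}$, where $G/\Gamma$ is among the first $M$ nilmanifolds, $g\in G$, $z\in G/\Gamma$, and $F:G/\Gamma\to[-1,1]$ is $M$-Lipschitz. On the circle these are the waves $F(\lambda t+b)$.

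Both scales increase with $M$. Define
$$a_{\rm per}=\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal F_n}\operatorname{dist}^2(f,\mathcal S_M(n)),\qquad a_{\rm nil}=\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal F_n}\operatorname{dist}^2(f,\mathcal N_M(n)).$$

**Theorem 4** *Let $\mathcal F$ be a zoom-stable class of functions bounded by $1$.*

(i) *For all $n$ and $\sigma$, $\ \mathcal R(n,\sigma)\ge e^{-1/\sigma^2}a_{\rm nil}$.*

(ii) *If $\sigma_n^2\ln n/n\to0$, then $\limsup\mathcal R(n,\sigma_n)\le a_{\rm nil}$. If $\sigma_n^2/n\to0$, then $\limsup\mathcal R_{\rm lin}(n,\sigma_n)\le a_{\rm per}$. Both bounds are attained by estimates that do not depend on $\mathcal F$.*

(iii) *If $\liminf\sigma_n^2\ln n/n>1/2$, then $\liminf\mathcal R(n,\sigma_n)\ge a_{\rm per}$.*

(iv) *For all $n$ and $\sigma$, $\ \mathcal R_{\rm lin}(n,\sigma)\ge(1-1/n)\,a_{\rm per}\sigma^2/(a_{\rm per}+\sigma^2)$.*

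In particular $a_{\rm nil}\le a_{\rm per}$, and the risk has two plateaus:
$$\mathcal R(n,\sigma_n)\longrightarrow\begin{cases}a_{\rm nil},&1\ll\sigma_n^2\ll n/\ln n,\\ a_{\rm per},&n/\ln n\le\sigma_n^2\ll n.\end{cases}$$
The three types announced in the Introduction are the following.

- **Type I:** $a_{\rm per}=0$. Examples are bounded Hölder balls and bounded monotone functions.
- **Type II:** $a_{\rm nil}=0<a_{\rm per}$. An example is $\{\cos(\lambda x+b)\}$, where $a_{\rm per}=1/2$.
- **Type III:** $a_{\rm nil}>0$. An example is $\{\cos(\lambda e^{bx}):\lambda\in\mathbf R,\ 0<b\le1\}$. The numbers $e^{t/n}$ are linearly independent over $\mathbf Q$, so $\mathcal F_n$ is dense in the cube by Kronecker's theorem.

Thus the logarithm and the failure of linear methods, both familiar for sines, occur in every estimable bounded zoom-stable class outside Type I.

Estimability can also be decided without reference to nilmanifolds. Say that $\mathcal F_n$ *$\gamma$-shatters* $E\subset[n]$ if there are levels $(b_t)_{t\in E}$ such that, for each $E'\subset E$, some $f\in\mathcal F_n$ has $f_t\le b_t$ on $E'$ and $f_t\ge b_t+\gamma$ on $E\setminus E'$.

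**Corollary 2** *A zoom-stable class of functions bounded by $1$ is of Type III if and only if there is $\gamma>0$ such that $\mathcal F_n$ $\gamma$-shatters $[n]$ for every $n$.*

This is a counterpart, for regular grids, of the learnability criterion in [1]. Sines shatter arbitrarily large sets of points, but they do not shatter long progressions.

## 4 Concluding remarks

The proof of Theorem 2 never uses that the same function $\Phi$ is applied at all points and steps. The theorem holds for any known family $\Phi_{t,h}$ with common parameters $k,\Lambda$.

Suppose next that the law is only known to lie in a list of $N$ laws. One can run the estimate for each law on one copy of the data, and select by least squares on a second copy. By Lemma 1, this adds $O(\sigma\sqrt{\ln(N/\alpha)/n})$ to the error in the norm $\|\cdot\|$, with probability at least $1-\alpha$.

For linear equations, the estimates of [9, 12, 21] have two advantages over ours: their constants are explicit, and they are computed by convex programming. We do not know whether general laws admit efficient estimates, or constants polynomial in $k$ and $\Lambda$. Theorem 4 also does not determine the limiting risk when $\sigma_n^2\ln n/n$ tends to a number in $(0,1/2]$.

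## 5 Appendix

### 5.1 Facts from higher-order Fourier analysis

For a real function $u$ on $\mathbf Z_{\tilde N}=\mathbf Z/\tilde N\mathbf Z$, the Gowers norm is defined by
$$\|u\|_{U^d}^{2^d}=\mathbf E_{x,h_1,\dots,h_d}\prod_{\nu\in\{0,1\}^d}u(x+\nu\cdot h).$$
For $u$ on $[N]$, take $\tilde N\ge2^dN$, extend $u$ by zero, and put $\|u\|_{U^d[N]}=\|u\|_{U^d}/\|\mathbf 1_{[N]}\|_{U^d}$. This is at least $\|u\|_{U^d}$. We need three known facts.

**F1** (generalized von Neumann inequality [23, Chapter 11]). *If $\tilde N>d$ is prime and $u_0,\dots,u_d$ are bounded by $1$ on $\mathbf Z_{\tilde N}$, then*
$$\Big|\mathbf E_{x,h}\prod_{j=0}^du_j(x+jh)\Big|\le\min_j\|u_j\|_{U^d}.$$

**F2** (inverse theorem of Green, Tao and Ziegler [11]; see also [15]). *For $d\ge2$ and $\delta>0$ there are $M$ and $c_0>0$ such that, for every $N$, every $u\in[-1,1]^N$ with $\|u\|_{U^d[N]}\ge\delta$ satisfies $|\langle u,\psi\rangle|\ge c_0$ for some $\psi\in\mathcal N_M(N)$.*

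This real form follows from the complex one by taking a real or imaginary part.

**F3** (see [4]). *For all $M$ and $\epsilon>0$ there is $C$ such that, for every $N\ge2$, the set $\mathcal N_M(N)$ is covered by $N^C$ balls of radius $\epsilon$ in $|\cdot|_\infty$.*

We recall the proof of F3. Let $G=G_0=G_1\supset G_2\supset\dots\supset G_s$ be the lower central series. The sequences $p(t)=\prod_{i=0}^sg_i^{\binom ti}$ with $g_i\in G_i$ form a group under pointwise multiplication, and this group contains every $t\mapsto g^tg'$ [10].

Multiplying $p$ on the right by $\gamma^{\binom ti}$, with $\gamma\in\Gamma\cap G_i$, preserves $p(t)\Gamma$ and $g_0,\dots,g_{i-1}$, and replaces $g_i$ by $g_i\gamma$. Since $\Gamma\cap G_i$ is cocompact in $G_i$, all the $g_i$ may be taken in fixed compact sets. The group law is polynomial in exponential coordinates, so for $t\le N$ the point $p(t)\Gamma$ is an $N^{O(1)}$-Lipschitz function of $(g_i)$. A grid of polynomial size for $(g_i)$ and a finite uniform net for $F$ complete the proof.

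### 5.2 Proof of Theorem 1

$1^0$. We first show that prediction along progressions cannot do much better than approximation by nilsequences combined with the side information. For $w=(w^1,\dots,w^R)$ with $w^i\in[-1,1]^N$, and a monomial $\mu$ in $R$ variables, let $\mu(w)$ be the sequence $t\mapsto\mu(w^1_t,\dots,w^R_t)$.

**Lemma 3** *Let $K\ge1$, $R\ge0$ and $\kappa\in(0,1]$. Let $\pi_j:[-1,1]^K\times[-1,1]^{RK}\to[-1,1]$, $j\in[K]$, be continuous functions such that $\pi_j(v,W)$ does not depend on $v_j$. Then there are numbers $M,B,J,N_0$, a finite set $\mathcal W$ of monomials, and for each $N\ge N_0$ a random $K$-progression $P=(x_1,\dots,x_K)$ in $[N]$, such that for all $u,w^1,\dots,w^R\in[-1,1]^N$,*
$$\operatorname{dist}^2(u,\mathcal V(w))\le\mathbf E_P\frac1K\sum_{j=1}^K\big(u_{x_j}-\pi_j(u|_P,w|_P)\big)^2+\kappa.\tag{9}$$
*Here*
$$\mathcal V(w)=\Big\{\operatorname{clip}\Big(\frac BJ\sum_{i=1}^J\mu_i(w)\psi_i\Big):\ \mu_i\in\mathcal W,\ \psi_i\in\mathcal N_M(N)\Big\}.$$

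**Proof.** a) *The random progression.* Put $\gamma=\kappa/15$ and $b=\lfloor\gamma N\rfloor$. Draw $a$ uniformly from $\{0,\dots,N-2b\}$. Then draw $x_0,\dots,x_{K+1}$ uniformly among the integer arithmetic progressions with
$$x_0\in(a,a+b],\qquad x_{K+1}\in(a+b,a+2b].$$
There are at least $b\lfloor b/(K+1)\rfloor$ of them. Let $P=(x_1,\dots,x_K)$. Since $x_j-a$ is independent of $a$, the distribution of each $x_j$ is within $2\gamma$ of the uniform distribution on $[N]$ in total variation.

b) *Uniform sequences cannot be predicted.* Approximate each $\pi_j$ within $\gamma$ by a polynomial that does not involve $v_j$. At $(u|_P,w|_P)$, each monomial of this polynomial has the form $\prod_{i=1}^K\phi_i(x_i)$ with $|\phi_i|\le1$. Moreover $\phi_j=\mu(w)$ for some monomial $\mu$. Let $\mathcal W$ consist of $1$ and all the monomials $\mu$ that occur.

Take a prime $\tilde N$ between $2^{K+1}N$ and $2^{K+2}N$. A progression modulo $\tilde N$ with all terms in $[N]$ is a progression in $\mathbf Z$. Condition on $a$ and apply F1 with $d=K+1$, placing the indicators of the two intervals at positions $0$ and $K+1$. For large $N$ and every $e\in[-2,2]^N$ this gives
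$$\Big|\mathbf E_P\,e_{x_j}\prod_{i=1}^K\phi_i(x_i)\Big|\le C(K,\gamma)\,\big\|\tfrac12e\,\mu(w)\big\|_{U^{K+1}[N]}.$$
Sum over the monomials and use F2. We obtain $M$ and $B$, independent of $N,u,w$, such that
$$\sup_{\mu\in\mathcal W,\ \psi\in\mathcal N_M(N)}|\langle e,\mu(w)\psi\rangle|\le\frac1B\quad\Longrightarrow\quad|\mathbf E_P\,e_{x_j}\pi_j(u|_P,w|_P)|\le3\gamma\ \text{ for all }j.\tag{10}$$

c) *A bounded approximation.* This step is a variational form of the decomposition in [24]. Let $\mathcal D$ be the closed convex hull of the sequences $\mu(w)\psi$ in (10). It is compact and symmetric. Let $H$ be a primitive of $\operatorname{clip}$, and let $z$ minimize $\sum_t(H(z_t)-u_tz_t)$ over $B\mathcal D$. Put $v=\operatorname{clip}(z)$ and $e=u-v$.

Optimality gives $\langle e,z'-z\rangle\le0$ for all $z'\in B\mathcal D$. Also $e_t(v_t-z_t)\ge0$ for every $t$, because $|u_t|\le1$. Hence
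$$0\le B\sup_{z'\in\mathcal D}|\langle e,z'\rangle|\le\langle e,z\rangle\le\langle e,v\rangle\le1.$$
So (10) applies to $e$, and $\langle e,v\rangle\ge0$.

d) *Comparison.* At the point $x_j$ we have $(u-\pi_j)^2\ge e^2+2ev-2e\pi_j$. The sequence $e^2+2ev=u^2-v^2$ takes values in $[-1,1]$. By a) and (10),
$$\mathbf E_P(u_{x_j}-\pi_j)^2\ge\|e\|^2+2\langle e,v\rangle-4\gamma-6\gamma\ge\|e\|^2-10\gamma.$$

It remains to pass from $v$ to $\mathcal V(w)$, by Maurey's sampling argument. Approximate $z$ within $\gamma/2$ by $B$ times a convex combination of the sequences $\mu(w)\psi$. Draw $J=\lceil4B^2/\gamma^2\rceil$ terms independently according to the weights. Then $B$ times their average has mean squared deviation at most $B^2/J\le\gamma^2/4$. Since $\operatorname{clip}$ is $1$-Lipschitz, $\operatorname{dist}(v,\mathcal V(w))\le\gamma$. As $\|e\|\le2$, we get $\operatorname{dist}^2(u,\mathcal V(w))\le\|e\|^2+5\gamma$, and (9) follows. ∎

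$2^0$. We now choose the predictors. Put $R=\lceil4Q/\epsilon^2\rceil\le5Q/\epsilon^2$, and use exponential weights [6, Chapter 3]:
$$\pi_j(v,W)=\frac{\sum_i\lambda_{ij}W_{ij}}{\sum_i\lambda_{ij}},\qquad\lambda_{ij}=\exp\Big\{-\frac18\sum_{j'<j}(v_{j'}-W_{ij'})^2\Big\}.$$
The function $s\mapsto e^{-s^2/8}$ is concave on $[-2,2]$. Therefore $\sum_i\lambda_{i,j+1}\le e^{-(v_j-\pi_j)^2/8}\sum_i\lambda_{ij}$. Multiplying over $j$ gives
$$\frac1K\sum_j(v_j-\pi_j)^2\le\min_i\|v-W_{i\cdot}\|^2+\frac{8\ln R}K.\tag{11}$$
Apply Lemma 3 to these predictors with $\kappa=\epsilon^2$ and $N=n$. All its constants depend only on $K,Q,\epsilon$. For $n<N_0$ the theorem follows from a volume bound, so assume $n\ge N_0$.

$3^0$. Let $\mathcal E\subset\mathcal G$ be nonempty, with pairwise distances above $\delta$. It is finite. Draw $u,w^1,\dots,w^R$ independently and uniformly from $\mathcal E$.

Fix $P$, and partition $\mathcal G|_P$ into at most $Q$ cells of diameter at most $\epsilon$. If the cells have probabilities $p_s$, then the probability that no $w^i|_P$ lies in the cell of $u|_P$ is
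$$\sum_sp_s(1-p_s)^R\le Q/R\le\epsilon^2/4.$$
Hence $\mathbf E\min_i\|u|_P-w^i|_P\|^2\le2\epsilon^2$. The distribution of $P$ does not depend on $(u,w)$, so (9) and (11) give
$$\mathbf E\operatorname{dist}^2(u,\mathcal V(w))\le D:=3\epsilon^2+\frac{8\ln R}K.$$

$4^0$. Fix a value of $w$ for which the conditional expectation is at most $D$. By Markov's inequality, at least half of $\mathcal E$ lies within $\sqrt{2D}$ of $\mathcal V(w)$.

By (3), the number $\epsilon'=\delta/2-\sqrt{2D}$ is positive. By F3, the set $\mathcal V(w)$ is covered by at most $(|\mathcal W|n^{C'})^J$ closed balls of radius $\epsilon'$. A concentric ball of radius $\delta/2$ contains at most one point of $\mathcal E$. Thus $|\mathcal E|\le2(|\mathcal W|n^{C'})^J\le n^C$. ∎

### 5.3 Proofs of Lemma 2 and Theorem 2

$1^0$. We use a sampling argument of the kind introduced in [14]. We claim that there are sets $S_K\subset[K]$ with $|S_K|=o(K)$ and the following property: for each $x\in[K]\setminus S_K$ there is $h\ge1$ such that $x+jh\in S_K$ whenever $0<|j|\le k$.

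Fix $\vartheta\in(0,1)$ and an integer $J$. Select each point of $[K]$ independently with probability $\vartheta$. The steps $h=(k+1)^i$, $0\le i<J$, give disjoint sets of offsets $jh$. So a point at distance at least $(k+1)^J$ from both ends lacks a suitable step with probability at most $(1-\vartheta^{2k})^J$. Add all points that lack a suitable step to the selected set. The expected size of the result is at most
$$\vartheta K+(1-\vartheta^{2k})^JK+2(k+1)^J.$$
Taking $\vartheta$ small and then $J$ large proves the claim.

$2^0$. We prove Lemma 2. Map $\mathcal G(I,p,\epsilon)$ into $[-1,1]^I$ by $\tilde u=(u-p)/(2\epsilon)$. Cut $[-1,1]$ into $\lceil2\Lambda/c\rceil$ intervals of length at most $c/\Lambda$.

Fix a $K$-progression in $I$ and identify it with $[K]$. Suppose that $\tilde u$ and $\tilde u'$ fall in the same interval at each point of $S_K$. At any other point $x$ of the progression, use the step from $1^0$. The Lipschitz bound and the two residual bounds give
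$$|u_x-u'_x|\le\Lambda\cdot2\epsilon\cdot\frac c\Lambda+2c\epsilon=4c\epsilon.$$
So Theorem 1 applies with diameter $2c$ and $Q=\lceil2\Lambda/c\rceil^{|S_K|}$.

As $K\to\infty$, the quantity (3) tends to $16c<\eta/2$. Fix $K=K(k,\Lambda)$ for which it is below $\eta/2$. A maximal subset of $\mathcal G(I,p,\epsilon)$ with pairwise distances above $\eta\epsilon$ is then the required net. ∎

$3^0$. We turn to Theorem 2. Consider one stage $(m,i)$ at one point $t$, in the notation of Section 2.2.2.

If $T\le k$, say that the stage *fails* when $|\hat f^{m,i}_t-f_t|>\epsilon$. This requires $\sigma_i|\xi^{(i)}_t|>\epsilon/2$. By (4), the probability is at most $2e^{-A\ell/(16k)}$.

If $T>k$, say that the stage *fails* when $f|_I\in\mathcal G(I,p,\epsilon)$ and yet $|\hat u_t-f_t|>\epsilon$. The vector $p$ is independent of $y^{(i)}$. Condition on a value of $p$ with $f|_I\in\mathcal G(I,p,\epsilon)$. By Lemmas 1 and 2, by (4), and since $|I|\ge2T$, the error $g=\hat u-f|_I$ satisfies $\|g\|\le3\eta\epsilon$ except with probability at most $n^{C_1}e^{-\eta^2A\ell/2}$.

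We show that this bound on $\|g\|$ rules out failure. Let $H=\lfloor T/k\rfloor\ge T/(2k)$. Each point of $I$ equals $t+jh$ for at most $k$ pairs $(j,h)$ with $0<|j|\le k$ and $h\ge1$. Hence some $h\le H$ has
$$\max_{0<|j|\le k}g_{t+jh}^2\le\frac{k|I|}H\|g\|^2\le6k^2\|g\|^2.$$
Both $\hat u$ and $f$ have residual at most $c\epsilon$ at $(t,h)$. Therefore
$$|g_t|\le3k\Lambda\cdot3\eta\epsilon+2c\epsilon\le\epsilon.$$

There are at most $n^3$ triples $(m,i,t)$. So if $A=A(k,\Lambda)$ is large enough, then with probability at least $1-\alpha$ no stage fails. We work on this event.

$4^0$. Suppose that $m$ is admissible for $t$ and
$$\omega(f;I(t,2^{m+1}-2))\le c\epsilon_m.\tag{12}$$
Every window used in computing $\hat f^{m,0}_t$ lies in $I(t,2^{m+1}-2)$. So $f$ satisfies the residual constraint at each stage. By downward induction on $i$, each value of $\hat f^{m,i}$ that is used has error at most $2^i\epsilon_m$. In particular $|\hat f^{m,0}_t-f_t|\le\epsilon_m$.

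$5^0$. Let $m_*$ be the largest admissible $m$ satisfying (12). It exists because $m=0$ qualifies, and all smaller $m$ also satisfy (12). The intervals of Section 2.2.3 with $j\le m_*$ therefore contain $f_t$. Thus $\hat m\ge m_*$, and
$$|\hat f_t-f_t|\le\epsilon_{\hat m}+2\epsilon_{m_*}\le3\epsilon_{m_*}.$$

Now let $I(t,T)\subset[n]$. If $T\ge2^{m_*+2}-2$, then $m_*+1$ is admissible and violates (12), so $\omega(f;I(t,T))>c\epsilon_{m_*}/\sqrt2$. Otherwise $\epsilon_{m_*}\le2\sigma\sqrt{A\ell/(T+1)}$. Both cases give (5). ∎

### 5.4 Proof of Corollary 1

Let $x=t/n\in[d,1-d]$ and $0<\delta\le d$. Apply (5) with $T=\lceil n\delta\rceil-1$. By (7),
$$|\hat f_t-f_t|\le C\Big(\mathbf 1_{\{\delta>1/n\}}\,\delta^{\beta-1}\int_{x-\delta}^{x+\delta}\rho+\sqrt{\zeta/\delta}\Big).$$
By Hölder's inequality, the first term in parentheses is at most $2L\delta^{\beta-1/p}$. It is also at most $4\delta^\beta\rho^*(x')$ for every $x'\in[x-1/n,x]$, where $\rho^*$ is the Hardy–Littlewood maximal function of $\rho$.

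Optimize over $\delta$, and put $e_t=(|\hat f_t-f_t|-C'\sqrt{\zeta/d})_+$ with $C'$ large enough. Then
$$e_t\le C\big(L\zeta^{\beta-1/p}\big)^{1/(2\beta+1-2/p)},\qquad e_t\le C\big(\rho^*(x')\,\zeta^\beta\big)^{1/(2\beta+1)}.$$
The first inequality gives the claim for $q=\infty$. The second gives it for $q\le p(2\beta+1)$, after integration over $x'$, because $\|\rho^*\|_{L_p}\le C_pL$. Hölder's inequality interpolates between these two cases. ∎

### 5.5 Proofs of Theorem 4 and Corollary 2

In the lower bounds for $\mathcal R$ we may assume that estimates are nonrandomized and take values in $[-1,1]^n$.

$1^0$. *Proof of* (i). Let $\hat f$ have maximal risk $r$ on $\mathcal F_n$. For $v\in[-1,1]^n$, let $v^{(j)}$ be $v$ with its $j$-th coordinate set to zero, and define
$$\pi_j(v)=\mathbf E\hat f_j(v^{(j)}+\sigma\xi).$$
This function is continuous and does not depend on $v_j$. The likelihood ratio of the mean $v^{(j)}$ to the mean $v$ has second moment $e^{v_j^2/\sigma^2}$. By the Cauchy–Schwarz inequality,
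$$(\pi_j(v)-v_j)^2\le e^{1/\sigma^2}\,\mathbf E\big(\hat f_j(v+\sigma\xi)-v_j\big)^2.$$

Apply Lemma 3 with $K=n$ and $R=0$. By (8), every $u\in\mathcal F_N$ with $N\ge N_0$ satisfies $\operatorname{dist}^2(u,\mathcal V)\le e^{1/\sigma^2}r+\kappa$. Each element of $\mathcal V$ is a nilsequence on a product of $J$ nilmanifolds from a finite list, with a bounded Lipschitz constant. So $\mathcal V\subset\mathcal N_{M'}(N)$ for some $M'$ independent of $N$. It follows that $a_{\rm nil}\le e^{1/\sigma^2}r+\kappa$, and $\kappa$ is arbitrary.

$2^0$. *Proof of* (ii). By F3, the set $\mathcal N_M(n)$ has a $1/M$-net in $[-1,1]^n$ with at most $n^{C_M}$ elements. Let $M=M_n\to\infty$ so slowly that $C_{M_n}\sigma_n^2\ln n/n\to0$, and use least squares over this net. By Lemma 1, the error is at most $\operatorname{dist}(f,\mathcal N_{M_n}(n))+o(1)$ with probability $1-o(1)$, uniformly in $f$. The loss is bounded and the sets $\mathcal N_M(n)$ increase with $M$, so the first claim follows.

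For the second claim, project $y$ onto $\mathcal S_{M_n}(n)$, where now $M_n\to\infty$ and $(M_n!)^2\sigma_n^2/n\to0$.

$3^0$. Parts (iii) and (iv) use the same prior. Write $a=a_{\rm per}$.

**Lemma 4** *For each $n\ge2$ there is a random vector $v$ in the closure of $\mathcal F_n$ with $\mathbf E(v_i-v_j)^2=2a$ for all $i\ne j$.*

**Proof.** Fix $\gamma\in(0,1/2)$. Choose $M_1$ such that $\operatorname{dist}^2(f,\mathcal S_{M_1}(N))<a+\gamma^2$ for all large $N$ and all $f\in\mathcal F_N$. Put $Q=M_1!$. Choose $M_2\ge nQ$ with $Q_2=M_2!\ge10nQ^2/\gamma^3$. There are arbitrarily large $N$ and $f\in\mathcal F_N$ with $\operatorname{dist}^2(f,\mathcal S_{M_2}(N))>a-\gamma^2$.

Write $f=f^1+f^2+f^3$, where $f^1$ and $f^1+f^2$ are the projections of $f$ onto $\mathcal S_{M_1}(N)$ and $\mathcal S_{M_2}(N)$. All three terms are bounded by $2$, and
$$\|f^2\|^2\le2\gamma^2,\qquad\big|\|f^3\|^2-a\big|\le\gamma^2.$$

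Let $H=\lfloor\gamma^2N/(nQ^2)\rfloor$. Draw $h\in[H]$ and $x\in\{0,\dots,N-nQH\}$ uniformly and independently. Put $x_j=x+jQh$ and $v_j=f_{x_j}$. Then $v\in\mathcal F_n$ by (8). Given $h$, each $x_j$ is within $\gamma^2$ of uniform on $[N]$ in total variation.

The sequence $f^1$ is constant along the progression unless the progression crosses a boundary between two of the $Q$ blocks. This has probability $O(\gamma^2)$. Hence $v_i-v_j$ differs from $f^3_{x_i}-f^3_{x_j}$ by $O(\gamma)$ in root mean square. Also $\mathbf E(f^3_{x_i})^2=a+O(\gamma^2)$.

Extend $f^3$ by zero. For $i<j$,
$$\mathbf Ef^3_{x_i}f^3_{x_j}=\frac1N\sum_{s\in[N]}f^3_s\cdot\frac1H\sum_{h=1}^Hf^3_{s+(j-i)Qh}+O(\gamma^2).$$
The inner sum runs over a residue class modulo $(j-i)Q$ within an interval, and $(j-i)Q$ divides $Q_2$. Its range in $[N]$ is therefore a union of cells of the finer partition, together with at most $2(N/Q_2+1)$ other points. The sum of $f^3$ over each cell is zero. So for large $N$ the inner average is at most $4(N/Q_2+1)/H\le\gamma$ in absolute value.

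Thus $\mathbf E(v_i-v_j)^2=2a+O(\gamma)$. Let $\gamma\to0$ and pass to a weak limit along a subsequence. ∎

The risk of a bounded or linear estimate is continuous in the signal, so we may use $v$ as a prior. Let $\Sigma=\mathbf Evv^\top$, and let $\Pi$ be the orthogonal projection onto the vectors with zero sum. The matrix $D$ with entries $\mathbf E(v_i-v_j)^2$ satisfies $\Pi D\Pi=-2\Pi\Sigma\Pi$. Lemma 4 therefore gives
$$\Pi\Sigma\Pi=a\Pi.\tag{13}$$

$4^0$. *Proof of* (iv). The case $n=1$ is trivial. For $n\ge2$, (13) shows that at least $n-1$ of the eigenvalues $\lambda_i$ of $\Sigma$ are at least $a$. The smallest Bayes risk of a linear estimate is $n^{-1}\sum_i\lambda_i\sigma^2/(\lambda_i+\sigma^2)$, and (iv) follows.

$5^0$. *Proof of* (iii). Put $Z=\langle\hat f(y),\Pi v\rangle$, so that $|Z|\le1$. By (13),
$$\mathbf E\|\hat f-v\|^2\ge\mathbf E\|\Pi\hat f-\Pi v\|^2\ge(1-1/n)a-2\mathbf EZ.$$
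It remains to show that $Z\to0$ in probability, uniformly over estimates.

Let $\mathbf P_0$ be the distribution under which $y=\sigma_n\xi$ is independent of $v$. By (13), $\mathbf E_0Z^2\le1/n$. By assumption, there is $\delta>0$ such that $n/(2\sigma_n^2)\le(1-2\delta)\ln n$ for large $n$. Under the true distribution $\mathbf P$,
$$\ln\frac{d\mathbf P}{d\mathbf P_0}=\frac{|v|_2^2}{2\sigma_n^2}+\frac{v\cdot\xi}{\sigma_n}.$$
The first term is at most $(1-2\delta)\ln n$. The second is centered and has variance at most $2\ln n$. So the likelihood ratio exceeds $n^{1-\delta}$ with probability at most $2/(\delta^2\ln n)$. For each $\gamma>0$ we conclude that
$$\mathbf P\{|Z|>\gamma\}\le\frac{n^{1-\delta}}{n\gamma^2}+\frac2{\delta^2\ln n}\longrightarrow0.$$
Theorem 4 is proved. ∎

$6^0$. *Proof of Corollary 2.* Suppose that $\mathcal F_n$ $\gamma$-shatters $[n]$ for every $n$. By the Varshamov–Gilbert bound, $\mathcal F_n$ contains exponentially many points at mutual distance at least $\gamma/2$. If $a_{\rm nil}$ were zero, F3 would bound their number by a power of $n$. So $a_{\rm nil}>0$.

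Conversely, suppose that for each $\gamma$ there is $K$ such that $\mathcal F_K$ does not $\gamma$-shatter $[K]$. By (8), a $\gamma$-shattered subset of $[n]$ then contains no arithmetic progression with $K+1$ terms. By Szemerédi's theorem [22], the largest size $V_n(\gamma)$ of such a subset is $o(n)$.

Mendelson and Vershynin [17] proved that a class bounded by $1$ has $\epsilon$-covering number at most $(2/\epsilon)^{C'V_n(c'\epsilon)}$, with absolute constants $C',c'>0$. So $\mathcal F_n$ has $\epsilon$-nets of size $e^{o(n)}$ for each $\epsilon$. Lemma 1 gives $\mathcal R(n,1)\to0$, and Theorem 4(i) gives $a_{\rm nil}=0$. ∎
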